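# Gaussian Trade-Off Bounds for DP-SGD from a Single Rényi Divergence

Claude

*Autonomous unpublished manuscript*

## Abstract

The privacy of DP-SGD with random allocation is governed by a Gaussian distribution and a Gaussian mixture, whose likelihood ratio $\Lambda$ has explicit integer moments. The Gaussian mechanism with the same $k$th moment has parameter $\mu_k=\sqrt{2\ln\mathbb E\Lambda^k/(k(k-1))}$. We determine where this Gaussian fit is a guarantee. Every membership test with false-positive rate $\Phi(-x)$ has true-positive rate at most $\Phi(\mu_k-x)$ as soon as $(k-1)\mu_k\ge h(x-\mu_k)$, where $h$ is the Gaussian hazard rate. The same threshold gives the exact $(\varepsilon,\delta)$ formula of the Gaussian mechanism, for adding and for removing a record. The result holds for a Gaussian against any mixture of its translates, so it also covers Poisson subsampling and correlated noise, and on this class the threshold is sharp. For the larger class of log-convex likelihood ratios we find the optimal conversion from arbitrary Rényi bounds. For random allocation with $M$ steps per epoch, one polynomial equation then gives a valid noise multiplier. When the number of epochs is proportional to $M$, it exceeds the smallest possible multiplier by a factor $1+O(1/M)$, while every black-box Rényi conversion loses a constant factor.

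## 1 Introduction

DP-SGD limits what a model reveals about one record by clipping gradients and perturbing their sum with Gaussian noise (Abadi et al., 2016). Under *random allocation*, a record takes part in one uniformly chosen step out of the $M$ steps of each of $E$ epochs. Attacking such a run is at least as hard as distinguishing a standard Gaussian vector from a certain Gaussian mixture (Chua et al., 2025; Feldman and Shenfeld, 2025). Following Ertan and van Dijk (2026), we call these two distributions the Gaussian pair.

Ertan and van Dijk use the second moment of the likelihood ratio of this pair in two ways. The first is a bound. With chi-square divergence $c$, a test with false-positive rate $\alpha$ has true-positive rate at most $\alpha+\sqrt{c\alpha(1-\alpha)}$. This always holds, but at $\alpha=10^{-3}$ it gives $0.0091$ in a setting where the true value is $0.0023$. The second is a limit. As $M$ grows in proportion to $E$, the trade-off curve tends to that of the Gaussian mechanism with the same second moment. The limit is very accurate in their experiments, but it certifies nothing about a finite run.

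Every higher moment of the pair is explicit too, and each one gives its own Gaussian fit,

$$
\mu_k=\sqrt{\frac{2\ln\mathbb E\Lambda^k}{k(k-1)}}. \tag{1}
$$

Our question is which part of each fitted curve is a true bound.

General theory suggests that no part is. A moment bound is a bound on a Rényi divergence (Mironov, 2017). The best conversion from Rényi bounds to trade-off curves is attained by distributions on two points, and it does not recover the curve of the Gaussian mechanism even from all orders together (Riess et al., 2026). But the Gaussian pair has a property that those extremal pairs lack. Its log-likelihood ratio is a convex function of a Gaussian vector. We show that this is enough. With $h=\varphi/(1-\Phi)$, every test on the released model with false-positive rate $\Phi(-x)$ satisfies

$$
\text{true-positive rate}\le\Phi(\mu_k-x)\qquad\text{whenever}\qquad(k-1)\mu_k\ge h(x-\mu_k). \tag{2}
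$$

So the $k$th fit is a guarantee down to a false-positive rate of roughly $\Phi(-k\mu_k)$, at every $M$, $E$ and noise multiplier $\sigma$, with no error term. In the setting above, (2) gives $0.0023$.

**Contributions.**

1. *The Gaussian bound and its threshold* (Theorem 3.1). We prove (2) and its $(\varepsilon,\delta)$ form for every log-convex likelihood ratio. Whenever the condition in (2) fails, a mixture of two Gaussians violates the bound.
2. *The optimal conversion* (Theorem 4.1). For log-convex likelihood ratios, an explicit family with two parameters replaces the distributions on two points. It is extremal for every false-positive rate and every set of Rényi bounds.
3. *Calibration with vanishing loss* (Theorems 5.2 and 5.3). For random allocation we compute the error of the Gaussian bound to first order. The resulting noise multiplier is optimal up to a factor $1+O(1/M)$, and we prove that no black-box conversion is asymptotically optimal.

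**Organization.** Section 2 defines the pairs and their moments. Sections 3 and 4 give the Gaussian bound and the optimal conversion. Section 5 turns the bound into a noise multiplier, Section 6 evaluates it, and Section 7 covers related work and limitations. All proofs are in the appendix.

## 2 Setting

We write $\varphi$ and $\Phi$ for the standard normal density and distribution function, $\bar\Phi=1-\Phi$, and $h=\varphi/\bar\Phi$.

**Tests and privacy profiles.** Let $Q$ have a positive density $\Lambda$ with respect to $P$. Expectations are under $P$. Let $R(\alpha)$ be the largest true-positive rate of a test of $P$ against $Q$ with false-positive rate at most $\alpha$, so that $1-R$ is the trade-off function of Dong et al. (2022). For real $\varepsilon$ put

$$
H(\varepsilon)=\mathbb E(\Lambda-e^\varepsilon)_+=\sup_{0<\alpha<1}\{R(\alpha)-e^\varepsilon\alpha\}. \tag{3}
$$

The same divergence with $P$ and $Q$ exchanged is $\mathbb E(1-e^\varepsilon\Lambda)_+=1-e^\varepsilon+e^\varepsilon H(-\varepsilon)$. For $\varepsilon\ge0$ the privacy profile $\delta(\varepsilon)$ is the larger of the two. The Gaussian mechanism, $N(0,1)$ against $N(\mu,1)$, has $R(\bar\Phi(x))=\Phi(\mu-x)$, and both of its divergences equal (Balle and Wang, 2018)

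$$
\delta_\mu(\varepsilon)=\bar\Phi\Big(\frac\varepsilon\mu-\frac\mu2\Big)-e^\varepsilon\,\bar\Phi\Big(\frac\varepsilon\mu+\frac\mu2\Big).
$$

For real $k>1$ we define $\mu_k$ by (1). In terms of the Rényi divergence, $\mu_k^2=2D_k(Q\|P)/k$.

**The Gaussian pair.** Put $t=1/\sigma$. One epoch of random allocation corresponds to

$$
P_M=N(0,I_M),\qquad Q_M=\frac1M\sum_{j=1}^MN(te_j,I_M),
$$

and $E$ epochs correspond to $(P_M^{\otimes E},Q_M^{\otimes E})$. We use the training algorithm and the zero-out adjacency of Ertan and van Dijk (2026). The function $R$ of the released model is at most that of the product pair, and some run of the algorithm attains equality (their Section 2 and Appendix B.5, building on Chua et al., 2025). By (3), our bounds on $R$ and on $\delta$ for the pair therefore hold for the released model.

**The moments.** The likelihood ratio of one epoch is $L_M=M^{-1}\sum_jY_j$, where $Y_j=e^{tX_j-t^2/2}$ and the $X_j$ are independent standard Gaussians. With $F_M(q)=\mathbb EL_M^q$, the product pair has $\mathbb E\Lambda^q=F_M(q)^E$. Since $\mathbb EY_j^n=e^{n(n-1)t^2/2}$, the multinomial theorem gives the known formula for integer $k$ (Liew and Takahashi, 2022; Feldman and Shenfeld, 2025),

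$$
F_M(k)=\frac{k!}{M^k}\,[z^k]\Big(\sum_{n=0}^ke^{n(n-1)/(2\sigma^2)}\frac{z^n}{n!}\Big)^M, \tag{4}
$$

where $[z^k]$ takes the coefficient of $z^k$. This is a polynomial in $e^{1/\sigma^2}$ with nonnegative coefficients. It can be evaluated in $O(k^2)$ arithmetic operations for any $M$ (Appendix C).

**Log-convex pairs.** We call $(P,Q)$ *log-convex* if $P=N(0,I_d)$ and $\ln\Lambda$ is a finite convex function on $\mathbb R^d$. Every mixture $Q=\int N(\theta,I_d)\,\pi(\mathrm d\theta)$ gives such a pair. Indeed,

$$
\Lambda(\omega)=\int e^{\langle\theta,\omega\rangle-\|\theta\|^2/2}\,\pi(\mathrm d\theta)\le e^{\|\omega\|^2/2},
$$

and $\ln\Lambda$ is convex by Hölder's inequality. The class thus contains the Gaussian pair, the dominating pair of Poisson subsampling (Zhu et al., 2022), and that of matrix mechanisms under random allocation (Choquette-Choo et al., 2025). It is closed under products, so it also allows any noise schedule that is fixed in advance.

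## 3 The Gaussian Bound

We now state when one moment implies the guarantee of the Gaussian mechanism.

**Theorem 3.1 (Gaussian bound).** *Let $k>1$ and $\mu>0$, and let $(P,Q)$ be a log-convex pair with $\mu_k\le\mu$.*

*(i) If $x\in\mathbb R$ and $(k-1)\mu\ge h(x-\mu)$, then $R(\bar\Phi(x))\le\Phi(\mu-x)$.*

*(ii) If $\varepsilon\ge0$ and $(k-1)\mu\ge h(\varepsilon/\mu-\mu/2)$, then $\delta(\varepsilon)\le\delta_\mu(\varepsilon)$.*

*Both conditions are necessary. If either fails, the corresponding conclusion is false for $P=N(0,1)$ and some mixture $Q$ of two Gaussians of variance one with $\mu_k<\mu$.*

The Gaussian mechanism attains equality in (i) and (ii). So it is the worst Gaussian mixture with a given Rényi divergence exactly when the order is above the threshold. Part (ii) controls both directions of the privacy profile from $D_k(Q\|P)$ alone. The reverse divergence $D_k(P\|Q)$, which is much harder to compute for mixtures (Schuchardt and Kalinin, 2026), is not needed.

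The proof uses Ehrhard's inequality to reduce the pair to one dimension. The general bound applies Hölder's inequality to the indicator of the rejection region, and it is loose because an indicator does not resemble a power of $\Lambda$. Convexity lets us first replace the indicator by an exponential plus a constant. Hölder's inequality is then an equality for the Gaussian mechanism. The threshold says that the constant is nonnegative.

Below the threshold the same argument gives a weaker explicit bound.

**Proposition 3.2 (Every order).** *Under the assumptions of Theorem 3.1, put $w(\nu)=e^{-(k-1)(\nu^2-\mu^2)/2}$. For all real $x$ and $\varepsilon$,*

$$
R(\bar\Phi(x))\le\max_{\nu\ge\mu}\,w(\nu)\,\Phi(\nu-x),\qquad H(\varepsilon)\le\sup_{\nu\ge\mu}\,w(\nu)\,\delta_\nu\big(\varepsilon-\ln w(\nu)\big). \tag{5}
$$

These results can replace the last step of a Rényi accountant. For Poisson subsampling the input is the moment computed by Mironov et al. (2019), and for correlated noise it is the moment computed by Schuchardt and Kalinin (2026). The input must bound the divergence of the log-convex dominating pair. A Rényi bound on the released model alone is not enough.

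## 4 The Optimal Conversion

We next find the best bound from any number of orders, on either side of the threshold. For $\nu>0$ and $z\in[-\infty,\infty)$, define the *floored pair* by $P=N(0,1)$ and

$$
\Lambda_{\nu,z}(v)=\frac{e^{\nu\max\{v,z\}}}{Z_{\nu,z}(1)},\qquad Z_{\nu,z}(q)=e^{q\nu z}\Phi(z)+e^{q^2\nu^2/2}\Phi(q\nu-z).
$$

For $z=-\infty$ the first term of $Z_{\nu,z}$ is zero and the pair is the Gaussian mechanism. Every floored pair is log-convex, and Gaussian integration gives

$$
\mathbb E\Lambda_{\nu,z}^q=\frac{Z_{\nu,z}(q)}{Z_{\nu,z}(1)^q},\qquad R_{\nu,z}(\bar\Phi(x))=\frac{e^{\nu^2/2}\,\Phi(\nu-x)}{Z_{\nu,z}(1)}\quad\text{for }x\ge z. \tag{6}
$$

**Theorem 4.1 (Floored pairs are extremal).** *Let $(P,Q)$ be a log-convex pair with $Q\ne P$, and let $x\in\mathbb R$. There are $\nu>0$ and $z\le x$ such that*

$$
R_{\nu,z}(\bar\Phi(x))=R(\bar\Phi(x))\qquad\text{and}\qquad\mathbb Ef(\Lambda_{\nu,z})\le\mathbb Ef(\Lambda)\ \text{ for every convex }f:(0,\infty)\to\mathbb R.
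$$

The floored pair is as easy to attack at the chosen false-positive rate, and none of its $f$-divergences is larger.

**Corollary 4.2 (Optimal conversion).** *Fix $\alpha=\bar\Phi(x)$ and any collection of nonnegative upper bounds on $D_q(Q\|P)$ and $D_q(P\|Q)$ at orders $q\in(0,\infty)$. The supremum of $R(\alpha)$ over the log-convex pairs that satisfy these bounds equals its supremum over the floored pairs with $z\le x$ that satisfy them. If there is no such floored pair, it equals $\alpha$.*

By (6) this is an optimization over two real parameters with an explicit objective and explicit constraints. For a single order above the threshold, Theorem 3.1 says that its solution is $z=-\infty$.

## 5 Noise Calibration

We return to random allocation and fix a target $(\varepsilon,\delta_0)$ with $\varepsilon\ge0$ and $0<\delta_0<1$. The target determines the order, so no search over orders is needed.

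**Corollary 5.1 (Noise multiplier).** *Let $\mu$ solve $\delta_\mu(\varepsilon)=\delta_0$, and put $y=\varepsilon/\mu-\mu/2$ and $k=1+\lceil h(y)/\mu\rceil$. For all $M,E\ge1$ the equation*

$$
F_M(k)=\exp\Big(\frac{k(k-1)\mu^2}{2E}\Big) \tag{7}
$$

*has a unique solution $\sigma=\hat\sigma$. With this noise multiplier, DP-SGD with random allocation is $(\varepsilon,\delta_0)$-differentially private.*

**The error of the fit.** To see how much noise (7) wastes, we expand the profile of the Gaussian pair around the fitted curve.

**Theorem 5.2 (First-order error).** *Fix $k>1$ and $\varepsilon\in\mathbb R$. Let $M\to\infty$ with $E/M\to r\in(0,\infty)$, and let the noise multiplier tend to $\sigma\in(0,\infty)$. Put $b=e^{1/\sigma^2}-1$, $\mu=\sqrt{rb}$ and $y=\varepsilon/\mu-\mu/2$. Then the pair $(P_M^{\otimes E},Q_M^{\otimes E})$ has $\mu_k\to\mu$ and*

$$
H(\varepsilon)=\delta_{\mu_k}(\varepsilon)-\frac{b^2\varphi(y)}{6M}\big((k-1)\mu-y\big)+o(1/M). \tag{8}
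$$

So a threshold is needed for random allocation itself. For large $M$ the fit understates the privacy loss whenever $(k-1)\mu<y$. Theorem 3.1 asks for $(k-1)\mu\ge h(y)$, and $h(y)<y+1/y$ for $y>0$.

**The cost in noise.** Let $\sigma^*$ be the infimum of the noise multipliers at which the Gaussian pair has $\delta(\varepsilon)\le\delta_0$. Since some run attains the pair, no guarantee that covers all runs can use less noise. We call a conversion *black-box* if it receives upper bounds on $D_q(Q\|P)$ and $D_q(P\|Q)$ for all $q\ge\frac12$ and returns a guarantee that holds for every pair satisfying them. The conversion of Riess et al. (2026) is of this kind.

**Theorem 5.3 (Vanishing loss).** *Fix the target, and let $\mu$, $y$, $k$ and $\hat\sigma$ be as in Corollary 5.1. Let $M\to\infty$ with $E/M\to r\in(0,\infty)$, and put $b=\mu^2/r$. Then*

$$
1\le\frac{\hat\sigma}{\sigma^*}\le1+\frac{b^2\big((k-1)\mu-y\big)}{6\mu M}+o(1/M). \tag{9}
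$$

*In contrast, there is $\eta>0$ such that for all large $M$ no black-box conversion certifies the target at any $\sigma\le(1+\eta)\sigma^*$, even when it is given the exact Rényi divergences of the Gaussian pair as its bounds.*

## 6 Numerical Comparison

We evaluate the bounds in the two settings for which Ertan and van Dijk (2026, Appendix B.4) report the optimal test. Both have $E=10$. The first has $M=100$ and $\sigma=1.426215$, and the second has $M=500$ and $\sigma=0.834432$. The columns *pair*, *chi-square* and *accountant* are taken from their paper. The other bounds are direct evaluations of the formulas, rounded up and not certified by interval arithmetic (Appendix C). A star marks an order below the threshold, where we use Proposition 3.2.

*Table 1. True-positive rate of the optimal test on the pair, and two upper bounds.*

| $M$ | $\alpha$ | $k$ | $\mu_k$ | pair | our bound | chi-square |
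|---|---|---|---|---|---|---|
| 100 | 0.1 | 8 | 0.25263 | 0.1516 | 0.1518 | 0.1767 |
| 100 | 0.01 | 11 | 0.25322 | 0.0191 | 0.0191 | 0.0354 |
| 100 | 0.001 | 14 | 0.25386 | 0.0023 | 0.0023 | 0.0091 |
| 500 | 0.1 | 7 | 0.25925 | 0.1523 | 0.1534 | 0.1771 |
| 500 | 0.01 | 7* | 0.25925 | 0.0194 | 0.0205 | 0.0356 |
| 500 | 0.001 | 8* | 0.28420 | 0.0024 | 0.0028 | 0.0091 |

*Table 2. Upper bounds on $\varepsilon$ at $\delta=10^{-5}$. The accountant is that of Feldman and Shenfeld (2026a) at numerical accuracy $0.01$. The standard conversion is that of Balle et al. (2020) and Canonne et al. (2020) at the best integer order.*

| $M$ | $k$ | $\mu_k$ | accountant | our bound | standard conversion |
|---|---|---|---|---|---|
| 100 | 17 | 0.25473 | 0.949 | 0.946 | 1.034 |
| 500 | 8* | 0.28420 | 1.022 | 1.34 | 1.54 |

In the first setting one moment matches the numerical accountant to within the accountant's accuracy. In the second the noise is smaller, and a rare large value at a single step dominates the moments above order eight. There our bound closes most of the gap in Table 1 and only part of the gap in Table 2.

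## 7 Related Work and Limitations

**Conversions from Rényi privacy.** Balle et al. (2020), Canonne et al. (2020) and Asoodeh et al. (2021) sharpen the conversion from one order. Riess et al. (2026) prove that intersecting the regions of all orders is the optimal black-box rule, as Zhu et al. (2022) conjectured, and they note that any improvement must use more information about the mechanism. Log-convexity is such information. Chen et al. (2026) find the optimal black-box conversion from $\rho$-zero-concentrated to $\mu$-Gaussian differential privacy, in which $\mu/\sqrt\rho$ tends to $\sqrt\pi$ for small $\rho$ and to $\sqrt8$ for large $\rho$. For log-convex pairs Theorem 3.1 gives $\sqrt2$, and it needs only one finite order at each false-positive rate.

**Approximations and numerical accountants.** Bu et al. (2020) derive the Gaussian limit for Poisson subsampling, and van Dijk and Ertan (2026) and Ertan and van Dijk (2026) treat random allocation. Gopi et al. (2021) show that the limit can understate $\varepsilon$. The saddle-point accountant of Alghamdi et al. (2023) approximates the profile from the cumulant generating function of independent steps and bounds the error separately. Feldman and Shenfeld (2026a,b) compute the privacy loss distribution of random allocation numerically. Their approach uses the independence of the coordinates, and Theorem 3.1 needs no independence. For correlated noise, Schuchardt and Kalinin (2026) combine Rényi divergences with the standard conversion, and give a second bound by conditional composition.

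**Convex functions of Gaussian vectors.** The reduction to one dimension in Lemma B.1 goes back to Ehrhard (1983). Paouris and Valettas (2018) use it for lower deviations. The closest result to ours is due to Gozlan et al. (2017), who credit it independently to van Handel. They show that a convex $f$ with $\mathbb Ee^f=1$ has $P(f\ge s)\le\bar\Phi(\sqrt{2s})$ for $s>0$. Applied to $\Lambda^k$, this bounds the tail of $\Lambda$. For the Gaussian mechanism it is an equality at only one level, so integrating it does not give the Gaussian curve. Chen (2023) proves that $q^{-1}\ln\mathbb Ee^{qf}$ is convex in $q$, which implies that $\mu_k$ is nondecreasing in $k$. Our arguments by sign changes follow the method of Karlin and Novikoff (1963). The proof of Theorem 5.2 uses the complex moments and the decay bound of Ertan and van Dijk (2026).

**Limitations.** One distribution of the pair must be Gaussian. This excludes the pairs of two mixtures that arise when a record is replaced (Bok, 2026), and we make no claim for noise levels chosen adaptively during training. Below the threshold, Corollary 4.2 is optimal among log-convex pairs, and we do not know whether Gaussian mixtures attain it. Theorem 5.3 is asymptotic at a fixed target. At small $\sigma$ a numerical accountant can be much tighter, as Table 2 shows.

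## 8 Conclusion

The Gaussian curve fitted to the $k$th moment of the likelihood ratio is a rigorous privacy guarantee for DP-SGD wherever $(k-1)\mu_k\ge h(x-\mu_k)$. Among Gaussian mixtures this range cannot be enlarged, and outside it the floored pairs give the best bound that log-convexity allows. For random allocation with $E$ proportional to $M$, one integer moment sets the noise to within a factor $1+O(1/M)$ of the optimum, which no black-box conversion achieves with all orders.

## Appendix A. Notation and Standard Facts

Below, $X$ is a standard Gaussian variable.

**Fact A.1 (Ehrhard, 1983).** For $P=N(0,I_d)$, nonempty convex sets $A_0,A_1$ and $0<s<1$,
$$
\Phi^{-1}\big(P((1-s)A_0+sA_1)\big)\ge(1-s)\,\Phi^{-1}(P(A_0))+s\,\Phi^{-1}(P(A_1)).
$$
We use it only for sets of positive measure.

**Fact A.2 (Neyman–Pearson lemma in quantile form).** If $\lambda$ is nondecreasing and $\lambda(X)$ has the distribution of $\Lambda$ under $P$, then $R(\bar\Phi(x))=\int_x^\infty\lambda\varphi$. See Ertan and van Dijk (2026, Appendix B.3).

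**Fact A.3 (Hazard rate).** We have $h(y)>y$ and $0<h'(y)<1$. This follows from $h(y)=\mathbb E[X\mid X>y]$, from $h'=h\,(h-y)$ and from $1-h'(y)=\operatorname{Var}(X\mid X>y)$. For $y>0$ it gives $h(y)-y<1/h(y)<1/y$.

**Fact A.4 (Lewis, 2001; Ertan and van Dijk, 2026, Appendix C.1).** For $s>0$,
$$
\min\{1,s\}=\frac1{2\pi}\int_{-\infty}^\infty\frac{s^{1/2+\mathrm iu}}{u^2+1/4}\,\mathrm du.
$$

**Fact A.5 (Monotonicity).** Rényi divergence is nondecreasing in the order and satisfies data processing (van Erven and Harremoës, 2014). The Gaussian pair at a larger $\sigma$ is obtained from the pair at a smaller $\sigma$ by adding independent noise and rescaling. So its Rényi divergences and its privacy profile are nonincreasing in $\sigma$.

## Appendix B. Proofs

### B.1 Reduction to one dimension

The following lemma is known (Ehrhard, 1983; Gozlan et al., 2017). We include the short proof.

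**Lemma B.1.** *For every log-convex pair there is a nondecreasing convex $\Psi:\mathbb R\to\mathbb R$ such that $e^{\Psi(X)}$ has the distribution of $\Lambda$ under $P$.*

*Proof.* Let $\Psi(v)=\inf\{\ell:P(\ln\Lambda\le\ell)\ge\Phi(v)\}$. This function is finite and nondecreasing, and $\Psi(X)$ has the distribution of $\ln\Lambda$. Take $v_0,v_1\in\mathbb R$ and $0<s<1$. The sets $A_i=\{\ln\Lambda\le\Psi(v_i)\}$ are convex, and $P(A_i)\ge\Phi(v_i)$. On $(1-s)A_0+sA_1$, convexity gives $\ln\Lambda\le(1-s)\Psi(v_0)+s\Psi(v_1)$. By Fact A.1 this set has measure at least $\Phi((1-s)v_0+sv_1)$. Hence $\Psi((1-s)v_0+sv_1)\le(1-s)\Psi(v_0)+s\Psi(v_1)$. ∎

From now on $\lambda=e^\Psi$.

### B.2 The Gaussian bound

**Lemma B.2.** *Let $(P,Q)$ be log-convex with $\mu_k\le\mu$. Let $x\in\mathbb R$ and $\nu>0$, and put $y=x-\nu$ and $a=(k-1)\nu$. If $a\ge h(y)$, then*

$$
R(\bar\Phi(x))\le\bar\Phi(y)-\frac{\varphi(y)}a\big(1-w(\nu)\big).
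$$

*Proof.* *Step 1, a change of measure.* Put $\psi(u)=\lambda(u+\nu)\,e^{-\nu u-\nu^2/2}$. This is the exponential of a convex function, so it is convex. Since $\psi(u)\varphi(u)=\lambda(u+\nu)\varphi(u+\nu)$, Fact A.2 gives

$$
\mathbb E\psi(X)=1,\qquad R(\bar\Phi(x))=\mathbb E\big[\psi(X)\mathbf 1\{X>y\}\big].
$$

*Step 2, Hölder's inequality.* The same substitution and Hölder's inequality with exponents $k$ and $k/(k-1)$ give

$$
\mathbb E\big[\psi(X)e^{aX-a^2/2}\big]=e^{-a\nu-a^2/2}\,\mathbb E\big[\lambda(X)e^{aX}\big]\le e^{-a\nu-a^2/2}\,e^{(k-1)\mu^2/2}\,e^{ka\nu/2}=w(\nu). \tag{10}
$$

Here $(\mathbb E\Lambda^k)^{1/k}\le e^{(k-1)\mu^2/2}$, the norm of $e^{aX}$ is $e^{ka^2/(2(k-1))}=e^{ka\nu/2}$, and $-a\nu-a^2/2+ka\nu/2=-(k-1)\nu^2/2$.

*Step 3, replacing the indicator.* Put $A=\varphi(y)/a$ and $B=\bar\Phi(y)-A$. The assumption $a\ge h(y)$ says that $B\ge0$. Define

$$
g(u)=Ae^{au-a^2/2}+B-\mathbf 1\{u>y\}.
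$$

Then $\mathbb Eg(X)=A+B-\bar\Phi(y)=0$ and $\mathbb E[Xg(X)]=Aa-\varphi(y)=0$.

On $(-\infty,y]$ the function $g$ is positive, because $B\ge0$. On $(y,\infty)$ it is continuous and increases strictly to infinity. Its mean is zero, so there is $y'>y$ with $g<0$ on $(y,y')$ and $g>0$ on $(y',\infty)$.

Let $l$ be the affine function that agrees with $\psi$ at $y$ and $y'$. By convexity, $\psi\le l$ between these points and $\psi\ge l$ outside them. So $g\cdot(\psi-l)\ge0$ everywhere. The product $g(X)\psi(X)$ is integrable by (10), and $\mathbb E[g(X)l(X)]=0$. Therefore $\mathbb E[g(X)\psi(X)]\ge0$. With Steps 1 and 2 this gives $R(\bar\Phi(x))\le Aw(\nu)+B$, which is the claim. ∎

*Proof of Proposition 3.2.* The logarithmic derivative of $w(\nu)\Phi(\nu-x)$ is $h(x-\nu)-(k-1)\nu$, which decreases strictly to $-\infty$. So the maximum over $\nu\ge\mu$ is attained at a unique $\nu$. Either $\nu=\mu$ and $(k-1)\nu\ge h(x-\nu)$, or $\nu>\mu$ and $(k-1)\nu=h(x-\nu)$. Lemma B.2 applies in both cases. In the first $w(\nu)=1$, and in the second $\varphi(y)/a=\bar\Phi(y)$. In both cases its right side equals $w(\nu)\Phi(\nu-x)$, which proves the first bound.

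For the second, insert the first into (3) and exchange the suprema. For fixed $\nu$, formula (3) for the Gaussian mechanism gives

$$
\sup_x\big\{w(\nu)\Phi(\nu-x)-e^\varepsilon\bar\Phi(x)\big\}=w(\nu)\,\delta_\nu\big(\varepsilon-\ln w(\nu)\big).\qquad∎
$$

*Proof of Theorem 3.1, parts (i) and (ii).* Part (i) is Lemma B.2 with $\nu=\mu$.

For part (ii), put $y=\varepsilon/\mu-\mu/2$. We show that

$$
H(\varepsilon')\le\delta_\mu(\varepsilon')\qquad\text{for every real }\varepsilon'\le\varepsilon. \tag{11}
$$

By Proposition 3.2, $H(\varepsilon')\le\sup_{\nu\ge\mu}J(\nu)$, where

$$
J(\nu)=w(\nu)\bar\Phi(y_\nu)-e^{\varepsilon'}\bar\Phi(y_\nu+\nu),\qquad y_\nu=\frac{\varepsilon'-\ln w(\nu)}\nu-\frac\nu2.
$$

Since $w(\nu)\varphi(y_\nu)=e^{\varepsilon'}\varphi(y_\nu+\nu)$, the terms containing the derivative of $y_\nu$ cancel, and

$$
J'(\nu)=w(\nu)\,\bar\Phi(y_\nu)\,\big(h(y_\nu)-(k-1)\nu\big). \tag{12}
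$$

For $\nu\ge\mu$ we have $\varepsilon'/\nu\le\varepsilon/\mu$, because $\varepsilon\ge0$. Also

$$
-\frac{\ln w(\nu)}\nu=(k-1)(\nu-\mu)\,\frac{\nu+\mu}{2\nu}\le(k-1)(\nu-\mu).
$$

So $y_\nu\le y+(k-1)(\nu-\mu)$. Fact A.3 and the assumption give

$$
h(y_\nu)\le h(y)+(k-1)(\nu-\mu)\le(k-1)\nu.
$$

Hence $J$ is nonincreasing on $[\mu,\infty)$, and its supremum is $J(\mu)=\delta_\mu(\varepsilon')$. This proves (11).

Taking $\varepsilon'=\varepsilon$ bounds one direction of the profile. Taking $\varepsilon'=-\varepsilon$ bounds the other by $1-e^\varepsilon+e^\varepsilon\delta_\mu(-\varepsilon)=\delta_\mu(\varepsilon)$. ∎

### B.3 The threshold is sharp

*Proof of Theorem 3.1, necessity.* Put $y=x-\mu$ and $a=(k-1)\mu$, and suppose that $a<h(y)$. Choose $c$ with $1/h(y)<c<1/a$. Then choose $\theta$ so negative that $e^{a(\theta-\mu)}<1-ac$. For $0\le s\le1$ let

$$
Q_s=(1-s)\,N(\mu+cs,1)+s\,N(\theta,1),
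$$

with likelihood ratio $\Lambda_s$ against $N(0,1)$. The derivative of $\Lambda_s(v)$ at $s=0$ is

$$
\dot\Lambda(v)=e^{\theta v-\theta^2/2}-\Lambda_0(v)+c\,(v-\mu)\Lambda_0(v).
$$

Both $\Lambda_s(v)$ and its derivative in $s$ are bounded by $Ke^{K|v|}$ for some constant $K$, so we may differentiate under the expectation. Weighting $N(0,1)$ by $\Lambda_0^k$ gives $N(k\mu,1)$, and

$$
\frac{\mathrm d}{\mathrm ds}\Big|_{s=0}\frac1k\ln\mathbb E\Lambda_s^k=\frac{\mathbb E[\Lambda_0^{k-1}\dot\Lambda]}{\mathbb E\Lambda_0^k}=e^{a(\theta-\mu)}-1+ac<0.
$$

So $Q_s$ has $\mu_k<\mu$ for small $s>0$.

The test that rejects on $(x,\infty)$ has false-positive rate $\bar\Phi(x)$ and true-positive rate $(1-s)\Phi(\mu+cs-x)+s\Phi(\theta-x)$. At $s=0$ this rate equals $\Phi(\mu-x)$, and its derivative is

$$
c\,\varphi(y)-\bar\Phi(y)+\Phi(\theta-x)>0,
$$

because $c>1/h(y)$. So $R(\bar\Phi(x))>\Phi(\mu-x)$ for small $s>0$.

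If the condition in (ii) fails, apply this with $x=\varepsilon/\mu+\mu/2$. Then (3) gives $H(\varepsilon)>\Phi(\mu-x)-e^\varepsilon\bar\Phi(x)=\delta_\mu(\varepsilon)$. ∎

### B.4 The optimal conversion

*Proof of Theorem 4.1.* We flatten $\lambda$ on each side of $x$, keeping its value at $x$ and its mass on each side.

*Step 1, the right side.* Put $m_\nu(v)=\lambda(x)e^{\nu(v-x)}$, and let $\nu_0\ge0$ be the right derivative of $\Psi$ at $x$. Convexity gives $m_{\nu_0}\le\lambda$ everywhere. The integral $\int_x^\infty m_\nu\varphi$ is continuous in $\nu$ and tends to infinity. So some $\nu\ge\nu_0$ satisfies

$$
\int_x^\infty m_\nu\varphi=\int_x^\infty\lambda\varphi.
$$

If $\nu=0$, then $\lambda$ is constant on $[x,\infty)$. Since $\Psi$ is convex and nondecreasing, $\lambda$ is then constant everywhere, which contradicts $Q\ne P$. Hence $\nu>0$.

*Step 2, the left side.* For $v\le x$ we have $m_\nu(v)\le m_{\nu_0}(v)\le\lambda(v)\le\lambda(x)$. By continuity, some $c\in[0,\lambda(x)]$ satisfies

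$$
\int_{-\infty}^x\max\{c,m_\nu\}\,\varphi=\int_{-\infty}^x\lambda\varphi.
$$

Put $\lambda^*=\max\{c,m_\nu\}$ on all of $\mathbb R$. Define $z\le x$ by $m_\nu(z)=c$, with $z=-\infty$ if $c=0$. Then $\lambda^*$ is proportional to $e^{\nu\max\{v,z\}}$ and has mean one, so $\lambda^*=\Lambda_{\nu,z}$. By Step 1 and Fact A.2, the two pairs have the same true-positive rate at $\bar\Phi(x)$.

*Step 3, one sign change on each side.* On $(x,\infty)$ the function $\ln\lambda-\ln\lambda^*$ is convex and tends to zero at $x$. So once it is positive, it stays positive. On $(-\infty,x)$ we have $\lambda<\lambda^*$ where $\lambda<c$ and $\lambda\ge\lambda^*$ where $\lambda\ge c$, and $\lambda$ is nondecreasing.

Let $I$ be either of these two intervals. Since $\int_I(\lambda-\lambda^*)\varphi=0$, the difference either vanishes on $I$ or takes both signs. In both cases there is $v_0\in I$ with $\lambda\le\lambda^*$ on the part of $I$ to its left and $\lambda\ge\lambda^*$ on the part to its right.

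Let $f$ be convex with right derivative $f'$. The function $f'(\lambda^*)$ is nondecreasing, so on $I$

$$
f(\lambda)\ge f(\lambda^*)+f'(\lambda^*)(\lambda-\lambda^*)\ge f(\lambda^*)+f'(\lambda^*(v_0))\,(\lambda-\lambda^*).
$$

Integrate against $\varphi$. The last term integrates to zero. The other integrals exist in $(-\infty,\infty]$, because $f$ is bounded below by an affine function. Adding the two intervals gives $\mathbb Ef(\Lambda)\ge\mathbb Ef(\Lambda_{\nu,z})$. ∎

*Proof of Corollary 4.2.* Each Rényi divergence is an increasing function of $\mathbb Ef(\Lambda)$ for a convex $f$. For $q>1$ the two directions use $f(s)=s^q$ and $s^{1-q}$. For $q<1$ they use the negatives of these functions, and for $q=1$ they use $s\ln s$ and $-\ln s$. So if a log-convex pair with $Q\ne P$ satisfies the bounds, the floored pair of Theorem 4.1 satisfies them too and has the same $R(\alpha)$. Conversely, floored pairs are log-convex. The pair with $Q=P$ has $R(\alpha)=\alpha$, the smallest possible value. ∎

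### B.5 The noise multiplier and the first-order error

*Proof of Corollary 5.1.* The function $\mu\mapsto\delta_\mu(\varepsilon)$ has derivative $\varphi(\varepsilon/\mu-\mu/2)$ and increases from $0$ to $1$, so $\mu$ is well defined. Since $k\ge2$, formula (4) shows that $F_M(k)$ decreases continuously and strictly from $\infty$ to $1$ as $\sigma$ grows. So (7) has a unique solution. There $\mu_k=\mu$, and $(k-1)\mu\ge h(y)$ by the choice of $k$. Theorem 3.1(ii) gives $\delta(\varepsilon)\le\delta_0$. ∎

*Proof of Theorem 5.2.* In Steps 1 to 3, $t$ and $b=e^{t^2}-1$ refer to the noise multiplier used at $M$. All implied constants are uniform when this multiplier ranges over a compact subset of $(0,\infty)$. Put $\beta=b/M$, and for complex $q$ put $\zeta=q(q-1)$.

*Step 1, one epoch.* The variable $U=L_M-1$ is an average of $M$ independent centered copies of $Y_1-1$, whose second and third moments are $b$ and $3b^2+b^3$. Expanding powers of the sum gives

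$$
\mathbb EU^2=\beta,\qquad\mathbb EU^3=(3+b)\beta^2,\qquad\mathbb EU^4=3\beta^2+O(M^{-3}),\qquad\mathbb EU^{10}=O(M^{-5}).
$$

Taylor's formula gives

$$
\Big|L_M^q-\sum_{n=0}^4\binom qnU^n\Big|\le\Big|\binom q5\Big|\,|U|^5\max\{1,L_M^{\Re q-5}\}.
$$

By Jensen's inequality, $\mathbb EL_M^p\le\max\{1,\mathbb EY_1^p\}$ for every real $p$. So by the Cauchy–Schwarz inequality the right side has expectation $O((1+|q|)^5M^{-5/2})$ for fixed $\Re q$. Using $\frac{q-2}2+\frac{(q-2)(q-3)}8=\frac{\zeta-2}8$, we obtain

$$
F_M(q)=1+\frac{\zeta\beta}2+\beta^2\Big(\frac{\zeta(\zeta-2)}8+\frac{b\,\zeta(q-2)}6\Big)+O\big((1+|q|)^5M^{-5/2}\big). \tag{13}
$$

Put $\tau=\mu_k^2/E$. Taking the logarithm of (13) at $q=k$ gives

$$
\tau=\beta+\beta^2\Big(\frac{b(k-2)}3-\frac12\Big)+O(M^{-5/2}). \tag{14}
$$

In particular $\mu_k\to\mu$.

*Step 2, comparison with the fit.* Let $q=\frac12+\mathrm iu$, so that $\zeta=-(u^2+\frac14)$. Put $G(q)=e^{\zeta\tau/2}$. Then $G(q)^E$ is the $q$th moment of the likelihood ratio of the Gaussian mechanism with parameter $\mu_k$. Since $\zeta<0$, we have $G=1+\zeta\tau/2+\zeta^2\tau^2/8+O(|\zeta|^3\tau^3)$. With (13) and (14),

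$$
F_M(q)-G(q)=\frac{b^3}{6M^2}\,\zeta\,(q-k)+O\big((1+|u|)^6M^{-5/2}\big). \tag{15}
$$

*Step 3, decay.* This step follows Ertan and van Dijk (2026, Appendix C.3). Let $\bar X$ be the mean of $X_1,\dots,X_M$, and write $L_M=e^{t\bar X-t^2/(2M)}W$. The variable $W$ depends only on the differences $X_j-\bar X$. So it is independent of $\bar X$, and $\mathbb EW=1$. Hence $F_M(q)=e^{\zeta t^2/(2M)}\,\mathbb EW^q$, where $|\mathbb EW^q|\le\mathbb E\sqrt W\le1$. This gives

$$
|F_M(q)|\le e^{-u^2t^2/(2M)},\qquad|G(q)|\le e^{-u^2\tau/2}.
$$

Now write $F_M^E-G^E=E\,(F_M-G)\,S$ with $S=E^{-1}\sum_{j=0}^{E-1}F_M^jG^{E-1-j}$. Since $E/M\to r>0$, there is $c>0$ with $|S|\le e^{-cu^2}$ for all large $M$. For fixed $u$, (15) gives $F_M/G=1+O(M^{-2})$, so $S\to e^{\zeta\mu^2/2}$.

*Step 4, integration.* For any pair, $H(\varepsilon)=1-e^\varepsilon\,\mathbb E\min\{1,\Lambda e^{-\varepsilon}\}$. Fact A.4 and Fubini's theorem, which applies because $\mathbb E\sqrt\Lambda\le1$, give

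$$
H(\varepsilon)=1+\frac1{2\pi}\int_{-\infty}^\infty e^{(1-q)\varepsilon}\,\frac{\mathbb E\Lambda^q}\zeta\,\mathrm du.
$$

Subtract the same formula for the Gaussian mechanism with parameter $\mu_k$. By (15), Step 3 and dominated convergence, with $b$ now the limiting value,

$$
M\big(H(\varepsilon)-\delta_{\mu_k}(\varepsilon)\big)\to\frac{rb^3}6\,e^{\varepsilon/2-\mu^2/8}\,\frac1{2\pi}\int_{-\infty}^\infty\Big(\frac12-k+\mathrm iu\Big)e^{-\mathrm iu\varepsilon-u^2\mu^2/2}\,\mathrm du.
$$

We have $\frac1{2\pi}\int e^{-\mathrm iu\varepsilon-u^2\mu^2/2}\,\mathrm du=\varphi(\varepsilon/\mu)/\mu$. Differentiating in $\varepsilon$ shows that the factor $\mathrm iu$ multiplies this value by $\varepsilon/\mu^2$. Also $e^{\varepsilon/2-\mu^2/8}\varphi(\varepsilon/\mu)=\varphi(y)$ and $rb=\mu^2$. So the limit is

$$
\frac{b^2\mu}6\,\varphi(y)\Big(\frac12-k+\frac\varepsilon{\mu^2}\Big)=-\frac{b^2\varphi(y)}6\big((k-1)\mu-y\big).\qquad∎
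$$

### B.6 The cost in noise

*Proof of Theorem 5.3.* *The bound (9).* Corollary 5.1 gives $\sigma^*\le\hat\sigma$. Put $\hat b=e^{1/\hat\sigma^2}-1$. At a fixed value $b'$ of $e^{1/\sigma^2}-1$, (14) gives $\mu_k^2\to rb'$. Since $\mu_k$ increases with $b'$ and equals $\mu$ at $\hat b$, it follows that $\hat b\to\mu^2/r=b$.

Put $C_0=b^2((k-1)\mu-y)/(3\mu)$, which is positive because $(k-1)\mu\ge h(y)>y$. Fix $C>C_0$, and define $\sigma_M$ by $e^{1/\sigma_M^2}-1=(1+C/M)\hat b$. Comparing (14) at $\sigma_M$ and at $\hat\sigma$ shows that at $\sigma_M$

$$
\mu_k^2=\mu^2\big(1+C/M+O(M^{-3/2})\big).
$$

The derivative of $\delta_\mu(\varepsilon)$ in $\mu$ is $\varphi(y)$. So Theorem 5.2 gives, at $\sigma_M$,

$$
H(\varepsilon)=\delta_0+\frac{\mu\,\varphi(y)}{2M}(C-C_0)+o(1/M).
$$

For large $M$ this exceeds $\delta_0$, and then $\sigma^*\ge\sigma_M$ by Fact A.5. By concavity of $\ln(1+\cdot)$,

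$$
\Big(\frac{\hat\sigma}{\sigma^*}\Big)^2\le\frac{\ln\big(1+(1+C/M)\hat b\big)}{\ln(1+\hat b)}\le1+\frac CM.
$$

So $\hat\sigma/\sigma^*\le1+C/(2M)$ for large $M$. Letting $C$ decrease to $C_0$ proves (9).

*Black-box conversions.* Put $x=y+\mu$, $\alpha=\bar\Phi(x)$ and $p_0=\bar\Phi(y)$, so that $p_0-e^\varepsilon\alpha=\delta_0$. Let $d_q(p)$ be the larger of the two Rényi divergences of order $q$ between the Bernoulli distributions with means $\alpha$ and $p$.

At $p=p_0$ this pair is the image of the Gaussian mechanism with parameter $\mu$ under the map $v\mapsto\mathbf 1\{v>x\}$. The Gaussian likelihood ratio is not constant on either side of $x$. So Jensen's inequality is strict, and $2d_q(p_0)/q<\mu^2$ for every $q\ge\frac12$. The function $d_q(p)$ is jointly continuous, and for $p$ near $p_0$ it is bounded uniformly in $q$. By compactness there are $p>p_0$ and $0<\mu'<\mu$ with

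$$
\sup_{q\ge1/2}2d_q(p)/q<\mu'^2.
$$

Define $\sigma'$ by $r(e^{1/\sigma'^2}-1)=\mu'^2$. Apply (13) at the real exponents $q$ and $1-q$. It shows that both Rényi divergences of the Gaussian pair at $\sigma'$ tend to $q\mu'^2/2$ for every $q\ne1$. They are nondecreasing in $q$ and the limit is continuous, so the convergence is uniform on $[\frac12,q_0]$ for every $q_0>1$. Choose $q_0$ with $q_0\mu'^2/2>\sup_qd_q(p)$. Then for large $M$ both divergences exceed $d_q(p)$ at every $q\ge\frac12$. By Fact A.5 the same holds at every $\sigma\le\sigma'$.

So at these $\sigma$ the Bernoulli pair satisfies all the bounds that the conversion receives. That pair has $H(\varepsilon)\ge p-e^\varepsilon\alpha>\delta_0$, so the conversion cannot certify the target. Finally, $\sigma^*\le\hat\sigma\to(\ln(1+b))^{-1/2}<\sigma'$, which gives $\eta$. ∎

## Appendix C. Numerical Details

Let $f$ be the polynomial inside the power in (4), and put $g=f^M$. Comparing coefficients in $fg'=Mf'g$ gives $F_M(0)=1$ and

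$$
F_M(j)=\sum_{n=1}^j\left[M\binom{j-1}{n-1}-\binom{j-1}n\right]\frac{e^{n(n-1)/(2\sigma^2)}}{M^n}\,F_M(j-n),\qquad1\le j\le k.
$$

In the first setting of Section 6 this gives $F_M(k)=1.195667$, $1.422837$, $1.797576$ and $2.416882$ at $k=8,11,14,17$. In the second it gives $1.151583$ and $1.253765$ at $k=7,8$.

The starred rows of Table 1 attain the maximum in (5) at $\nu\approx0.387$ and $\nu\approx0.425$. The starred row of Table 2 attains it at $\nu\approx0.546$, where (12) vanishes. In that row the condition of Theorem 3.1(ii) holds at $\varepsilon=0$. So (11) bounds the other direction of the profile by $\delta_{\mu_8}(1.34)<10^{-6}$. No theorem depends on these values.
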